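\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sect}[1]{\par\bigskip\noindent{\bf #1} :\par\medskip}
\newcommand{\st}[1]{\par\medskip\noindent{\bf #1}: }
\newcommand{\pf}[1][Proof]{\par\medskip\noindent{\it #1}: }
\newcommand{\QED}{\par\hfill Q.E.D.\par\medskip}
\title{RELATIVE PARAMETRIZATION WITH PRESCRIBED SUPPORT: \\ A COUNTEREXAMPLE IN FIVE VARIABLES}
\author{Claude}
\date{Autonomous unpublished manuscript}
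\begin{document}
\maketitle

\sect{ABSTRACT}

A relative parametrization of an $r$-pure differential module, in the sense of Pommaret, is an embedding into a {\it perfect} module of codimension $r$, that is an $r$-pure module of projective dimension $r$. The constant coefficient system defined by a prime ideal $\p$ always has one. We ask whether the potentials can be required to be killed by a power of $\p$, so that they bring no new frequencies.

For every $n\geq 5$ we construct a prime ideal of height $n-3$ in $\C[\chi_1,\dots,\chi_n]$ for which this is impossible, even when the coefficients are allowed to be rational functions. With constant coefficients, such prime ideals exist exactly in the heights $2\leq r\leq n-3$. We also obtain a complete normal local domain of dimension three such that {\it no nilpotent thickening} of it has a small Cohen--Macaulay module. This strengthens the recent counterexamples to Hochster's conjecture.

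The proof has three steps. Nilpotents are first traded for differential operators. A Bogomolov inequality is then proved for torsion-free modules over twisted differential operators on a Kodaira fibration. Finally, a Fourier transform on an abelian surface turns this inequality into a lower bound for cohomology.

\sect{KEY WORDS}

\noindent Pure module, relative parametrization, extension module, Weyl algebra, small Cohen--Macaulay module, Bogomolov inequality, Kodaira fibration.

\sect{1) INTRODUCTION}

Throughout the paper, $K$ is a field with $\C\subseteq K\subseteq\C(x)=\C(x^1,\dots,x^n)$, stable under the partial derivatives, and $D=K[d_1,\dots,d_n]$ is its ring of differential operators. We identify $\C[d]\subseteq D$ with the polynomial ring $\C[\chi]$. For a finitely generated module $M$ we write $ext^i(M)=ext^i_D(M,D)$. The {\it codimension} $cd(M)$ is the least $i$ with $ext^i(M)\neq0$, and $M$ is $r$-{\it pure} if all its nonzero submodules have codimension $r$. A nonzero finitely generated module $L$ is {\it perfect} of codimension $r$ if $ext^i(L)=0$ for $i\neq r$. In that case $L$ is $r$-pure of projective dimension $r$, and $ext^r(L)$ is again perfect. For $K=\C$, these are the equidimensional Cohen--Macaulay modules.

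Starting from the work of Macaulay on unmixed ideals ([12]), Pommaret proposed in [15] to embed an $r$-pure module $M$ into a perfect module $L$ of codimension $r$. Such a {\it relative parametrization} expresses the unknowns of $M$ through {\it potentials}, the generators of $L$, which obey differential constraints. Our question is how close these constraints can stay to the original equations.

Let $\p\subset\C[\chi]$ be a prime ideal of height $r$ and let $M=D/D\p$. We say that $L$ is {\it carried by} $\p$ if it is generated by elements killed by a power of $\p$. When $K=\C$ and $L$ is perfect of codimension $r$, this means $ass(L)=\{\p\}$: the exponential solutions of $L$ and of $M$ have the same frequencies. We say that a relative parametrization is {\it minimal} if $cd(L/M)>r$.

Some relative parametrization of $M$ always exists. Indeed, if $P_1,\dots,P_r$ is a regular sequence in $\p$, then $\C[\chi]/\p$ embeds into $\C[\chi]/(P_1,\dots,P_r)$, and $D$ is flat over $\C[\chi]$. However, the complete intersection usually has other components.

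\st{Example 1.1} Let $\p$ be the ideal of the surface $\chi=(u^4,u^3v,uv^3,v^4)$, so that $n=4$ and $r=2$. The module $\C[\chi]/\p$ is not perfect. The complete intersection $(\chi_1\chi_4-\chi_2\chi_3,\ \chi_2^3-\chi_1^2\chi_3)$ gives a relative parametrization with the additional plane of frequencies $\chi_1=\chi_2=0$. The normalization, generated by $1$ and $u^2v^2$, gives another one, which is minimal and carried by $\p$.

\st{Example 1.2} Variable coefficients provide new morphisms. For $n=1$, the module defined by $d^2y=0$ is indecomposable when $K=\C$. When $K=\C(x)$, the substitution $z^1=y-x\,dy$, $z^2=dy$ splits it into $dz^1=0$, $dz^2=0$ (compare [15], Examples 3.8 and 3.11).

\st{PROBLEM} Does $D/D\p$ always have a relative parametrization carried by $\p$, at least if variable coefficients are allowed?
\par\medskip

Our answer consists of the following three statements.

\st{THEOREM 1.3} For every $n\geq5$ there is a weighted homogeneous prime ideal $\p\subset\C[\chi_1,\dots,\chi_n]$ of height $r=n-3$ such that, for every differential field $\C\subseteq K\subseteq\C(x)$:

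(a) no perfect $D$-module of codimension $r$ is carried by $\p$;

(b) the $r$-pure module $D/D\p$ has no minimal relative parametrization.

\st{COROLLARY 1.4} Let $K=\C$ and $0\leq r\leq n$. The module $\C[\chi]/\p$ has a relative parametrization carried by $\p$ for every prime $\p$ of height $r$ if and only if $r\leq1$ or $r\geq n-2$.

\st{THEOREM 1.5} There is a complete normal local domain $\widehat R$ of dimension $3$, with coefficient field $\C$, such that no noetherian local ring $R'$ with $R'_{red}\simeq\widehat R$ has a nonzero finitely generated module of depth $3$.
\par\medskip

The procedure outlined in ([15], section 5, Step 5) aims, as we read it, at a module $L$ which is finite over $K[d_1,\dots,d_{n-r}]$ and has the same relative localization as $M$. Such a parametrization is minimal, so Theorem 1.3 shows that the procedure cannot always be completed.

If $K=\C$ and the potentials must be killed by $\p$ {\it itself}, the problem becomes an affine form of Hochster's conjecture on small Cohen--Macaulay modules, which was disproved in 2026. Anghel showed that the cone over a surface with a globally generated polarization $H$ has no such graded module when the signature $\sigma$ exceeds $H^2$ ([1]). The complete local case was treated by Chen ([5]) and OpenAI ([13]) under further numerical assumptions, and by Anghel and Chindea under $\sigma>H^2$ alone ([2]). These results concern modules over the reduced cone. In another direction, Singh and Walther studied when a variety has a Cohen--Macaulay {\it scheme} structure ([17]), which is more restrictive than supporting a Cohen--Macaulay module.

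The arguments of [1], [2], [5] and [13] rest on Bogomolov's inequality, and this inequality fails on thickenings. For instance, the structure sheaf of the double surface $Spec(\cO\oplus H^{-1})$ is slope stable and has discriminant $-H^2$. Example 1.2 suggests the remedy, which is to pass to differential modules, where nilpotents disappear. Variable coefficients are therefore needed even in our proof of Theorem 1.5.

Several ingredients are borrowed. The comparison of $\sigma$ with $H^2$ comes from [1]. The slope window of width one and the passage from the punctured cone to the exceptional surface come from [5] and [13]. A sheaf with a map from its first twist to itself is used in [2]. Lemma 4.2 adapts a procedure of Langton ([11]) and Simpson ([16]), and Lemma 5.2 is a local form of the Fourier transform of Polishchuk and Rothstein ([14]), which extends that of Laumon and Rothstein. To our knowledge, Theorems 4.3 and 5.4 are new.

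Section 2 constructs the ideal $\p$, and section 3 introduces the modules that we use. Section 4 proves the Bogomolov inequality, section 5 derives the cohomological bound, and section 6 proves the three statements above.

\sect{2) TOOLS FROM SURFACE THEORY}

For a smooth projective complex surface $Y$ we denote by $\omega$ the canonical class and by $\sigma=\omega^2-8\chi(\cO_Y)$ the signature.

\st{PROPOSITION 2.1} There are a smooth connected projective surface $Y$, a finite morphism $f:Y\rightarrow J$ to an abelian surface and a very ample line bundle $H$ on $J$, whose pull-back is still written $H$, such that:

(a) there is an exact sequence $0\rightarrow\cL_2\rightarrow\Omega^1_Y\rightarrow\cL_1\rightarrow0$ where the $\cL_i$ are nef line bundles with $\cL_i\cdot H>0$;

(b) $\sigma>H^2$ on $Y$.

\pf We recall the construction of Atiyah and Kodaira ([3],[9]). Let $C_0$ be a curve of genus $2$, which we choose to be a double cover of an elliptic curve $C_{ell}$. Let $C_1\rightarrow C_0$ be a connected unramified double cover with involution $\tau$, and let $h:C_2\rightarrow C_1$ be the unramified cover with group $H_1(C_1,\mathbb{Z}/2)$. There is a double cover $Y_0$ of $C_2\times C_1$ branched along the disjoint union $\Gamma$ of the graphs of $h$ and $\tau h$. It is smooth over $C_2$ and has positive signature.

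On $Y_0$, let $\cL_2$ be the pull-back of $\omega_{C_2}$ and let $\cL_1=\Omega^1_{Y_0/C_2}$. Numerically, $\cL_1$ is the pull-back of $pr_2^*\omega_{C_1}+\Gamma/2$. This class has degree $\frac12\deg h^*\omega_{C_1}>0$ on each graph and nonnegative degree on any other curve. Both $\cL_i$ are thus nef, and both have positive degree for any ample class.

Set $J=C_{ell}\times C_{ell}$ and let $\delta$ be the degree of the finite morphism $Y_0\rightarrow J$. Pull this morphism back along the multiplication by $m$ on $J$, and take a connected component $f:Y\rightarrow J$. Then $\deg f\leq\delta$, and $Y\rightarrow Y_0$ is unramified of degree at least $m^4/\delta$. Hence (a) holds on $Y$. For a fixed $H$ on $J$, the number $H^2$ on $Y$ stays bounded while $\sigma\geq m^4\sigma(Y_0)/\delta$. This gives (b) for large $m$.
\QED

We fix these data. Let $R=\oplus_{j\geq0}H^0(Y,H^j)$ and let $U=Spec_Y(\oplus_{j\in\mathbb{Z}}H^j)$. The smooth threefold $U$ is the complement of the vertex in the normal cone $Spec(R)$. Choose $z_1,z_2,z_3\in R_1$ with no common zero on $Y$. They define a finite morphism $\pi:Y\rightarrow\mathbb{P}^2$, and $R$ is finite over $\C[z_1,z_2,z_3]$.

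\st{PROPOSITION 2.2} If $H^e$ is very ample on $Y$ and $z_4,z_5\in R_e$ are general, then $\iota=(z_1,\dots,z_5):U\rightarrow\C^5-\{0\}$ is finite and unramified. It is injective over the complement of a closed set of dimension at most $1$.

\pf Finiteness is clear. Where $z_1\neq0$, the map $\iota$ is the product of the identity of $\C^*$ with the map $(z_2/z_1,z_3/z_1,z_4/z_1^e,z_5/z_1^e)$ on $Y$, and similarly in the other charts. The tangent directions killed by $d\pi$ form a family of dimension at most $1$, because $d\pi$ is invertible off a curve and is zero at only finitely many points. The pairs of distinct points identified by $\pi$ form a family of dimension at most $2$. By very ampleness, failing to separate one such direction or pair imposes one linear condition on $z_4$ and one on $z_5$. A general choice therefore separates all these directions and all but finitely many of these pairs.
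\QED

\st{DEFINITION 2.3} For $n\geq5$, we let $\p$ be the prime ideal of the threefold $Z=\iota(U)\cup\{0\}\subset\C^5\subseteq\C^n$. We let $\widehat R$ be the completion of $R$ at the vertex, which is a normal domain by excellence.

\sect{3) TOOLS FROM MODULE THEORY}

We refer to [4], [6] and [8] for the standard facts on differential modules. In particular we use {\it Kashiwara's equivalence}: for a closed embedding of smooth varieties, direct image identifies the differential modules on the subvariety with those on the ambient variety that are supported on it.

Let $\cD=\oplus_{j\in\mathbb{Z}}\cD_j$ be the direct image on $Y$ of the sheaf of differential operators of $U$, graded by homogeneity, and put $\cB=\cD_0$. If $u$ is a local generator of $H$ and $\theta=u\,\partial/\partial u$ is the Euler field, we have locally:
\[ \cB=\cD_Y[\theta],\qquad \cD_j=u^j\cB=\cB u^j,\qquad \theta u=u(\theta+1) \]
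The element $\theta$ is globally defined and central in $\cB$. The same definitions apply to $(J,H)$. Unless stated otherwise, modules over $\cB$ and $\cD$ are right modules, quasi-coherent over $\cO$.

The {\it twists} of a $\cB$-module $G$ are $G(j)=G\otimes_{\cB}\cD_j$. An {\it induced module} is one of the form $\cV\otimes_{\cO}\cB$ with $\cV$ a coherent sheaf, and its twists are induced by the $\cV\otimes H^j$. The sheaf $\cO_Y$ is a left $\cB$-module killed by $\theta$, with a locally free resolution of length $3$. We set:
\[ \HH^i(G)=H^i(Y,\,G\otimes^L_{\cB}\cO_Y) \]
These groups vanish unless $-3\leq i\leq2$, they commute with filtered unions, and $\HH^i(\cV\otimes\cB)=H^i(Y,\cV)$. If $E$ is a $\cD$-module, that is a differential module on $U$, then:
\begin{equation} \HH^i(E)=H^i(U,\,E\otimes^L_{\cD_U}\cO_U) \end{equation}

Every coherent $\cB$-module $G$ has a finite resolution by induced modules, namely the Spencer resolution attached to a good filtration for the order of operators on $U$. Hence the $\HH^i(G)$ are finite dimensional, and we may define $\chi(G)=\sum(-1)^i\dim\HH^i(G)$. By Serre vanishing we also get:
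\begin{equation} \HH^1(G(j))=0\qquad\mbox{for } j\gg0 \end{equation}

A coherent torsion-free $\cB$-module $G$ embeds into $\cV\otimes\cB$ for some vector bundle $\cV$. To see this, write the left module $hom_{\cB}(G,\cB)$ as a quotient of $\cB\otimes\cV^*$ and dualize. The same holds over $\cD$.

\st{LEMMA 3.1} If $G$ is a coherent torsion-free $\cB$-module, then $\HH^0(G(j))=0$ for $j\ll0$.

\pf Choose an exact sequence $0\rightarrow G'\rightarrow P\rightarrow G\rightarrow0$ with $P$ induced by a vector bundle. For any such $P$, Serre duality and Serre vanishing give $\HH^i(P(j))=0$ when $i\leq1$ and $j\ll0$. It is thus enough to prove that $\HH^1(G'(j))=0$ for $j\ll0$.

Put $\kappa=\C(\theta)$ and denote $\otimes_{\C[\theta]}\kappa$ by an index. Locally $\cB_\kappa$ is the ring of differential operators of a smooth affine surface over $\kappa$, so it has global dimension $2$. As $G_\kappa$ embeds locally into a free module, $G'_\kappa$ is locally projective. Dualizing a resolution of $hom_{\cB}(G',\cB)$, we obtain a complex:
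\[ 0\longrightarrow G'\longrightarrow P^0\longrightarrow P^1\longrightarrow\cdots \]
where each $P^l$ is induced by a vector bundle, and this complex becomes exact over $\kappa$. Its cohomology modules up to $P^5$ are killed by one nonzero polynomial $b(\theta)$. Their $j$-th twists are killed by $b(\theta+j)$, so all their groups $\HH^i$ vanish when $b(j)\neq0$. Let $I^l$ be the image of the map into $P^l$. For $j\ll0$ we get:
\[ \HH^1(G'(j))\simeq\HH^0(I^1(j))\simeq\dots\simeq\HH^{-4}(I^5(j))=0 \]
\QED

\st{DEFINITION 3.2} A {\it truncation of order} $a$ over $G$ is a coherent $\cB$-module $W$ together with an exact sequence:
\[ 0\longrightarrow G(a)\longrightarrow W(1)\stackrel{t}{\longrightarrow}W\longrightarrow G(-a)\longrightarrow0 \]

\st{PROPOSITION 3.3} Let $E$ be a nonzero coherent torsion-free $\cD$-module with $\HH^1(E)=0$. There is a nonzero coherent torsion-free $\cB$-module $G$ which has, for every $a\gg0$, a truncation $W$ of order $a$ with $\HH^1(W)=0$.

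\pf Embed $E$ into $\cV\otimes\cD$ with $\cV$ a vector bundle, and put $E_j=E\cap(\cV\otimes\cD_{\geq j})$. The $E_j$ have union $E$ and intersection $0$, and $E_j=E_0\cD_j$. The ring $\cD_{\geq0}$ is locally a skew polynomial ring over $\cB$, hence noetherian, so $E_0$ is coherent over it. The module $G=E_0/E_1\subseteq\cV\otimes\cB$ is nonzero, coherent and torsion-free, and $E_j/E_{j+1}=G(j)$. Multiplication by $\cD_1$ makes $W=E_{-a}/E_a$ a truncation of order $a$.

For $a\gg0$, Lemma 3.1 gives $\HH^0(E/E_{-a})=0$. Hence $\HH^1(E_{-a})$ injects into $\HH^1(E)=0$. Next, write $E_0$ as a quotient of $\cV'\otimes\cD_{\geq0}$ with $\cV'$ coherent on $Y$. Then $E_a$ is a quotient of $\oplus_{j\geq a}\cV'\otimes H^j\otimes\cB$. Since $\HH^2$ is right exact, $\HH^2(E_a)=0$ for $a\gg0$. These two vanishings give $\HH^1(W)=0$.
\QED

The next two sections will show that such truncations do not exist.

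\sect{4) A BOGOMOLOV INEQUALITY}

The sheaf $\cB_\kappa$ is a sheaf of twisted differential operators on $Y_\kappa$. We filter it by giving weight $0$ to functions, weight $1$ to the first order operators with symbol in the subbundle $\cL_1^{-1}\subset T_Y$, and weight $2$ to the other first order operators. The commutator of two first order operators is of first order, and $\cL_1^{-1}$ is stable under brackets. The graded algebra is therefore the commutative algebra $Sym(\cL_1^{-1}\oplus\cL_2^{-1})$. Its spectrum is the total space $\VV$ of $\cL_1\oplus\cL_2$ over $Y_\kappa$.

Restriction to the zero section identifies the Grothendieck group of $\VV$ with that of $Y_\kappa$. Every coherent sheaf on $\VV$ thus has a rank, classes $c_1$ and $ch_2$ on the surface, and a {\it degree} $c_1\cdot H$. For a coherent $\cB$-module $G$, we define these invariants as those of $gr(G_\kappa)$ for a good filtration. As usual, the class of $gr(G_\kappa)$ is independent of the filtration and additive in $G$, and the rank vanishes exactly for torsion modules. An induced module $\cV\otimes\cB$ has the class of $\cV$. By the Spencer resolution, twisting multiplies the class by that of $H$, and the Riemann--Roch formula holds:
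\begin{equation} \chi(G)=ch_2(G)-\frac12c_1(G)\cdot\omega+rk(G)\chi(\cO_Y) \end{equation}

\st{LEMMA 4.1} A coherent torsion sheaf on $\VV$ has nonnegative degree. The degree is zero only if the support has codimension at least $2$.

\pf We must show that a prime divisor of $\VV$ has positive degree. It is the zero scheme of a section of the pull-back of a line bundle $\mathcal{M}$ on $Y_\kappa$, that is of a nonzero element of $\oplus_{i,j\geq0}H^0(\mathcal{M}\otimes\cL_1^{-i}\otimes\cL_2^{-j})$. Suppose that $\mathcal{M}\cdot H\leq0$. By Proposition 2.1(a), only the component $i=j=0$ can be nonzero, and it vanishes nowhere. The divisor would then be empty.
\QED

In positive rank we define the {\it slope}, which satisfies $\mu(G(1))=\mu(G)+1$, by:
\[ \mu(G)=\frac{1}{H^2}\left(\frac{c_1(G)}{rk(G)}-\frac{\omega}{2}\right)\cdot H \]
A torsion-free module is {\it semistable} if no nonzero submodule has a larger slope. The degrees of the submodules of a coherent module are bounded above. This follows from Lemma 4.1 for torsion modules and for torsion-free modules of rank one, and in general by taking extensions. The usual argument ([7], sections 1.3 and 1.6) then gives Harder--Narasimhan filtrations, for coherent $\cB$-modules as well as for coherent sheaves on $\VV$.

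\st{LEMMA 4.2} If $G$ is a semistable $\cB$-module, then $G_\kappa$ has a good filtration whose graded sheaf is torsion-free and semistable on $\VV$.

\pf Suppose that it has none. An embedding into a module induced by a vector bundle gives a good filtration $F^0$ with torsion-free graded sheaf. Assume that $F^s$ has been defined, with torsion-free graded sheaf $\cG^s$. Let $\cS^s\subset\cG^s$ be the maximal destabilizing subsheaf. It is graded by uniqueness, and $\cQ^s=\cG^s/\cS^s$ is torsion-free. Define $F^{s+1}_q$ as the inverse image of $\cS^s_q$ in $F^s_q$. This is a good filtration, and there is an exact sequence:
\[ 0\longrightarrow\cQ^s[-1]\longrightarrow\cG^{s+1}\longrightarrow\cS^s\longrightarrow0 \]
where $\cQ^s[-1]_q=\cQ^s_{q-1}$. In particular $\cG^{s+1}$ is torsion-free.

All nonzero subsheaves of $\cQ^s$ have slope smaller than $\mu(\cS^s)$. Hence $\mu(\cS^{s+1})\leq\mu(\cS^s)$, and equality forces $\cS^{s+1}\cap\cQ^s[-1]=0$. These slopes lie in a discrete set and exceed $\mu(G)$. After finitely many steps, the slope of $\cS^s$ is therefore constant, and then so is its rank. From that point on, the maps
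\[ \cS^{s+1}\longrightarrow\cS^s,\qquad \cQ^s[-1]\longrightarrow\cQ^{s+1} \]
are injective with a common cokernel of rank and degree zero. By Lemma 4.1, the $\cQ^s[s]$ form an increasing chain inside a common double dual, and this chain is stationary. After renumbering, both maps are isomorphisms for all $s\geq0$.

For fixed $q$ we now have $F^s_q/F^{s+1}_q=\cQ^0_{q-s}=0$ when $s$ is large. Let $F^\infty_q$ be the final value of $F^s_q$, and let $G'=\cup_qF^\infty_q$. This is a filtered submodule of $G_\kappa$. For large $s$ we have $gr_q(G')=\cS^s_q$, so the natural map $gr(G')\rightarrow\cG^0$ is an isomorphism onto $\cS^0$. The filtration of $G'$ is thus good, and $\mu(G')=\mu(\cS^0)>\mu(G)$. The submodule $G'\cap G$ contradicts the semistability of $G$.
\QED

We shall use the following case of a theorem of Langer ([10], Theorem 3.2). Let $N_1,N_2,N_3$ be nef divisors on a smooth projective fourfold over an algebraically closed field of characteristic zero, with $N_1N_2N_3$ numerically nonzero. If a torsion-free sheaf is slope semistable for the degree $c_1\cdot N_1N_2N_3$, then $(c_1^2-2\,rk\cdot ch_2)\cdot N_2N_3\geq0$.

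\st{THEOREM 4.3} On the surface of Proposition 2.1, every semistable $\cB$-module $G$ satisfies $2\,rk(G)\,ch_2(G)\leq c_1(G)^2$.

\pf Complete each $\cL_i$ to a $\mathbb{P}^1$-bundle over $Y_\kappa$, and let $\overline{\VV}\supset\VV$ be the fibered product of these two bundles. The zero section of the $i$-th bundle has the nef normal bundle $\cL_i$, so it is a nef divisor. Let $Z_i$ be its pull-back to $\overline{\VV}$. Then $Z_1Z_2$ is the zero section of $\VV$, which does not meet the boundary. For any coherent sheaf on $\overline{\VV}$, the number $c_1\cdot HZ_1Z_2$ is therefore the degree of its restriction to $\VV$.

Extend the graded sheaf of Lemma 4.2 to a torsion-free sheaf on $\overline{\VV}$. It is semistable for $(H,Z_1,Z_2)$. It remains so over the algebraic closure of $\kappa$, by uniqueness of the maximal destabilizing subsheaf. Langer's theorem gives the inequality.
\QED

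\st{COROLLARY 4.4} If $G$ is semistable and $|\mu(G)|\leq\frac12$, then $\chi(G)\leq-rk(G)(\sigma-H^2)/8$.

\pf By (3), Theorem 4.3 and the Hodge index theorem:
\[ \frac{\chi(G)}{rk(G)}\leq\frac12\left(\frac{c_1(G)}{rk(G)}-\frac\omega2\right)^2-\frac\sigma8\leq\frac12\mu(G)^2H^2-\frac\sigma8 \]
\QED

\sect{5) GENERIC COHOMOLOGY}

The groups $\HH^i$ may be nonzero in negative degrees, so a negative Euler characteristic does not by itself give a class in $\HH^1$. We use the map $f:Y\rightarrow J$ to define smaller invariants which behave like the cohomology of coherent sheaves.

\st{LEMMA 5.1} Let $\cW_0\subseteq\cW$ be coherent sheaves on an abelian surface over a field, and let $H$ be ample. Then:
\[ \chi(\cW_0\otimes H)-\chi(\cW_0)\leq h^0(\cW\otimes H)-h^0(\cW)+h^1(\cW) \]

\pf The additive function $\varphi(\cV)=\chi(\cV\otimes H)-\chi(\cV)=c_1(\cV)\cdot H+rk(\cV)H^2/2$ is bounded above on the subsheaves of $\cW$. Choose $\cV$ maximal among the subsheaves where it attains its maximum. Then $\varphi<0$ on the nonzero subsheaves of $\cW/\cV$, and $\varphi\geq0$ on the quotients of $\cV$.

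Since $\varphi\geq0$ on the quotients of $\cO$, we have $H^0(\cW/\cV)=0$. Thus $h^0(\cV)=h^0(\cW)$ and $h^1(\cV)\leq h^1(\cW)$. Since $\varphi<0$ on the nonzero subsheaves of $H^{-1}$, we have $hom(\cV,H^{-1})=0$, so $H^2(\cV\otimes H)=0$ by duality. Therefore $\varphi(\cW_0)\leq\varphi(\cV)\leq h^0(\cV\otimes H)-h^0(\cV)+h^1(\cV)$, which implies the claim.
\QED

We now work with the sheaf $\cB$ of $(J,H)$. We filter it by the order in the directions of $J$, giving order $0$ to $\theta$. If $v_1,v_2$ is a basis of invariant vector fields, then $gr(\cB)=\cO_J[\theta][v_1,v_2]$. Let $S$ be the local ring of the dual surface $\widehat J$ at its origin. Let $\cP$ be the Poincar\'e bundle on $J\times Spec(S)$, regarded as a flat $\cO_J$-module. In $G\otimes\cP$ the tensor product is taken over $\cO_J$.

\st{LEMMA 5.2} There is a filtered ring $\Lambda$, generated over $F_0\Lambda=S[\theta]$ by two elements $s_1,s_2$ of order $1$, which acts on the right on $G\otimes\cP$, functorially in the $\cB$-module $G$, with the following properties:

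(a) $gr(\Lambda)=S[\theta][s_1,s_2]$, the element $\theta$ is central, and $\Lambda/\theta\Lambda$ is the commutative polynomial ring $S[s_1,s_2]$.

(b) If $G$ is filtered, $s_i$ raises the order by at most one and acts on $gr(G)\otimes\cP$ as $v_i$.

(c) Let $\Lambda\rightarrow\C$ kill $\theta$, the $s_i$ and the maximal ideal of $S$. Then the cohomology groups of $R\Gamma(J,G\otimes\cP)\otimes^L_\Lambda\C$ are the $\HH^i(G)$.

\pf Algebraically trivial line bundles on $J$ have connections, all of which are integrable. The obstruction to a connection on $\cP$ along $J$ lies in the free $S$-module $H^1(J,\Omega^1)\otimes S$ and vanishes generically, so it is zero. We fix such a connection $\nabla$, trivial over the origin of $\widehat J$.

On an affine cover of $J$, lift $v_i$ to homogeneous vector fields $\tilde v_i\in\cB$. Two local lifts differ by $c_i\theta$, where $c_i$ is a cocycle with values in $\cO_J$. Its class in $H^1(J,\cO_J)=Lie(\widehat J)$ is the obstruction to lifting a certain invariant vector field $w_i$ of $\widehat J$ to an $\cO_J$-linear derivation of $\cP$. We may thus choose local lifts $\tilde w_i$ whose differences are exactly $c_i$. Define:
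\[ (g\otimes p)s_i=g\tilde v_i\otimes p-g\otimes\nabla_{v_i}p-g\theta\otimes\tilde w_ip \]
By the Leibniz rule this is well defined on the tensor product. It is independent of the chart because the two cocycles cancel. We let $S$ act on $\cP$ and $\theta$ on $G$.

Then $\theta$ commutes with all these operators, and $[s_i,c]=\theta\,w_i(c)$ for $c\in S$. In local trivializations, $s_i$ is the sum of the vector field $v_i\pm\theta w_i$ and of a function which is polynomial in $\theta$. These two vector fields commute. Hence $[s_1,s_2]$ is the multiplication by a global function, that is by an element of $S[\theta]$. Modulo $\theta$ it is the curvature of $\nabla$ up to sign, so it is divisible by $\theta$.

Let $\Lambda$ be the ring generated by these operators. Property (b) is clear. Applied to $G=\cB$, it shows that the monomials $s_1^is_2^j$ are independent over $S[\theta]$, which gives (a). It also shows that $\cP\otimes_S\Lambda\rightarrow\cB\otimes\cP$ is bijective, as one checks on graded modules. The $(\cB,\Lambda)$-bimodule $\cB\otimes\cP$ is therefore flat on both sides. Finally:
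\[ (\cB\otimes\cP)\otimes_\Lambda\C=\cD_J/(\cD_Jv_1+\cD_Jv_2)=\cO_J \]
Property (c) follows from the associativity of the tensor product, applied to a \v{C}ech complex.
\QED

\st{PROPOSITION 5.3} To every coherent $\cB$-module $G$ on $Y$ one can attach integers $b^0(G),b^1(G),b^2(G)\geq0$ such that:

(a) $b^i(G)\leq\dim\HH^i(G)$ and $b^0(G)-b^1(G)+b^2(G)=\chi(G)$;

(b) $b^0(G)\leq b^0(G')+b^0(G'')$ whenever $0\rightarrow G'\rightarrow G\rightarrow G''$ is exact;

(c) $\chi(G_0(1))-\chi(G_0)\leq b^0(G(1))-b^0(G)+b^1(G)$ for every submodule $G_0\subseteq G$.

\pf We first prove the same statement on $J$, in three steps.

\medskip\noindent$\bullet$ STEP 1: Choose a good filtration $F$ of $G$. The sum $T=\oplus_qH^i(J,F_qG\otimes\cP)$ is a graded module over the Rees ring $\widetilde\Lambda=\oplus_qF_q\Lambda$, which is a noetherian domain. Let $\hbar\in\widetilde\Lambda$ be the element $1$ placed in degree one. Then $T/\hbar T$ embeds into $H^i(J,gr(G)\otimes\cP)$, which is finitely generated over $gr(\Lambda)$ because $J$ is proper. As its grading is bounded below, $T$ is finitely generated. So is the $\Lambda$-module $T/(\hbar-1)T=H^i(J,G\otimes\cP)$. We define $b^i(G)$ as its rank over the Ore domain $\Lambda$, and (b) follows.

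The sheaf $F_qG\otimes\cP$ is coherent on $J\times Spec(S[\theta])$. Let $G_{[q]}$ be its generic fiber, a coherent sheaf on an abelian surface over the field of fractions of $S[\theta]$. We claim that:
\begin{equation} h^i(G_{[q]})=b^i(G)\,q^2/2+O(q) \end{equation}
The left side is the rank of $T_q$ over $S[\theta]$. Now $T$ has a graded free submodule of rank $b^i(G)$ such that each homogeneous element of the quotient is killed by a nonzero homogeneous element of $\widetilde\Lambda$. The rank of $\widetilde\Lambda_q$ over $S[\theta]$ is $\binom{q+2}{2}$, so the rank of $(\widetilde\Lambda/\lambda\widetilde\Lambda)_q$ is $O(q)$ for homogeneous $\lambda\neq0$. This proves (4).

\medskip\noindent$\bullet$ STEP 2: Represent $R\Gamma(J,G\otimes\cP)$ by a complex of finite free $\Lambda$-modules, bounded above. The rank of a matrix over $\Lambda$ does not increase modulo $\theta$, since a relation between columns can be divided by $\theta$ until it is nonzero modulo $\theta$. Nor does it increase under the homomorphism $S[s_1,s_2]\rightarrow\C$. Lemma 5.2(c) therefore gives $b^i(G)\leq\dim\HH^i(G)$.

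Both $b^0-b^1+b^2$ and $\chi$ are additive. For $G=\cV\otimes\cB$ with its natural filtration we have $\chi(G_{[q]})=\binom{q+2}{2}\chi(\cV)$, so they agree on induced modules by (4). The Spencer resolution completes the proof of (a).

\medskip\noindent$\bullet$ STEP 3: Give $G_0$ the induced filtration, and filter $G(1)$ by the $F_qG\otimes H$. The sheaves $G(1)_{[q]}$ and $G_{[q]}\otimes H$ differ only by the automorphism of the ground field which shifts $\theta$ by one. They thus have the same numbers $h^i$, and the same holds for $G_0$. Apply Lemma 5.1 to $(G_0)_{[q]}\subseteq G_{[q]}$, divide by $q^2/2$ and use (4). This gives (c).

\medskip\noindent$\bullet$ STEP 4: For a module $G$ on $Y$, put $f_+G=f_*(G\otimes^L_{\cB_Y}f^*\cB_J)$. Over an affine open set $V\subset J$ where $H$ is trivial, this is the usual direct image of the underlying $\cD_Y$-module. It is concentrated in degree zero because $f$ is finite. To check this, factor $f$ through a closed embedding into $V\times\C^c$. For each coordinate $w$ of $\C^c$, the operator $\partial/\partial w$ is injective on any module whose sections are killed by monic polynomials in $\cO(V)[w]$, as one sees by differentiating the polynomial repeatedly.

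Hence $f_+$ is exact. It sends $\cV\otimes\cB_Y$ to $f_*\cV\otimes\cB_J$, so it preserves coherence. It commutes with twists because $H$ comes from $J$. It preserves the $\HH^i$ because $f^*\cB_J\otimes^L_{f^{-1}\cB_J}f^{-1}\cO_J=\cO_Y$. The numbers $b^i(G)=b^i(f_+G)$ thus have the required properties.
\QED

\st{THEOREM 5.4} Let $G$ be a nonzero coherent torsion-free $\cB$-module on the surface $Y$ of Proposition 2.1. For $a\gg0$, every truncation $W$ of order $a$ over $G$ satisfies:
\[ \dim\HH^1(W)\geq rk(G)\,\frac{\sigma-H^2}{8}>0 \]

\pf Take $a$ so large that the Harder--Narasimhan slopes of $G(a)$ are at least $\frac12$, that those of $G(-a)$ are smaller than $\frac12$, and that $\HH^1(G(a))=0$, which is possible by (2).

Denote by $W^{\geq\lambda}$ the step of the Harder--Narasimhan filtration made of the torsion and of the factors of slope at least $\lambda$. It is the only submodule whose nonzero torsion-free quotients have slope at least $\lambda$ and whose cokernel is torsion-free with all slopes smaller than $\lambda$. Set $W_0=W^{\geq-1/2}$ and $W_1=t(W_0(1))$. The module $W_0(1)=W(1)^{\geq1/2}$ contains $G(a)$, so we have two exact sequences:
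\[ 0\rightarrow G(a)\rightarrow W_0(1)\rightarrow W_1\rightarrow0,\qquad 0\rightarrow(W/W_0)(1)\rightarrow W/W_1\rightarrow G(-a)\rightarrow0 \]
They show that $W_1=W^{\geq1/2}$ and that $Q=W_0/W_1$ has the same rank as $G$. Thus $Q$ is an iterated extension of semistable modules with slopes in $[-\frac12,\frac12)$. Corollary 4.4 and Proposition 5.3 now give:
\begin{align*}
rk(G)\,\frac{\sigma-H^2}{8}\ \leq\ -\chi(Q)&=\chi(W_0(1))-\chi(W_0)-\chi(G(a))\\
&\leq b^0(W(1))-b^0(W)+b^1(W)-\chi(G(a))\\
&\leq b^0(G(a))-\chi(G(a))+b^1(W)\\
&\leq b^1(G(a))+b^1(W)\ \leq\ \dim\HH^1(W)
\end{align*}
\QED

Comparing with Proposition 3.3, we obtain:

\st{COROLLARY 5.5} $\HH^1(E)\neq0$ for every nonzero coherent torsion-free differential module $E$ on $U$.

\sect{6) RELATIVE PARAMETRIZATIONS AND THICKENINGS}

Let $A_n=\C[x][d]$ be the Weyl algebra, let $\p$ be as in Definition 2.3, and put $r=n-3$ and $\m=(\chi_1,\dots,\chi_n)$. An $A_n$-module is called $\p$-{\it torsion} if each of its elements is killed by a power of $\p$. Since commutation with an element of $\C[d]$ lowers the degree in $x$, it is enough to check this on generators. For the same reason, the powers of a nonzero element of $\p$ form an Ore set. Extension modules commute with localization at these sets, so those of a finitely generated $\p$-torsion module are again $\p$-torsion.

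\st{THEOREM 6.1} Let $N$ be a finitely generated $\p$-torsion right $A_n$-module of codimension $r$. Then $ext^{r+1}_{A_n}(N,A_n)$ contains a copy of the left module $\C[x]$. In particular, $N$ is not perfect.

\pf The left module $L=ext^r(N)$ is nonzero and $r$-pure ([4], Appendix IV), and it is $\p$-torsion. By the anti-isomorphism $d_i\mapsto\chi_i$, $x^i\mapsto\partial/\partial\chi_i$, we regard left $A_n$-modules as right differential modules on $\C^n=Spec(\C[\chi])$. Then $L$ is supported on $Z$. By Kashiwara's equivalence, the modules supported at the origin are the direct sums of copies of $A_n/A_n\m=\C[x]$.

\medskip\noindent$\bullet$ STEP 1: As in ([15], Theorem 4.1), let $F^*$ be the dual of a free resolution of $N$. It has no cohomology below degree $r$, so there is a triangle $L[-r]\rightarrow F^*\rightarrow\tau_{>r}F^*$. The terms of $F^*$ are free over $\C[\chi]$ and lie in nonnegative degrees. For a closed set $C\subset\C^n$, the local cohomology of $F^*$ along $C$ thus vanishes below the codimension of $C$, and we get:
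\[ H^i_C(L)\simeq H_C^{i+r-1}(\tau_{>r}F^*)\qquad\mbox{for } i+r<codim(C) \]
Hence $H^0_C(L)=H^1_C(L)=0$ when $\dim C\leq1$, and $H^2_\m(L)\simeq H^0_\m(ext^{r+1}(N))$. It remains to prove that $H^2_\m(L)\neq0$.

\medskip\noindent$\bullet$ STEP 2: Choose $C$ of dimension at most $1$, containing the origin, such that $\iota$ is a closed embedding over its complement. Locally for the \'etale topology on $\C^n-\{0\}$, the finite unramified map $\iota$ is a disjoint union of closed embeddings of smooth branches $U_l$, which meet only over $C$. Off $C$, the module $L$ is the direct sum of its parts supported on the branches. By Step 1, $L$ is the direct image of its restriction to the complement of $C$, so this decomposition extends across $C$. The $l$-th summand has no section supported in $C$, and it is therefore supported on $U_l$.

Put $E=H^0\iota^!L$. By Kashiwara's equivalence on each branch, $E$ is coherent and the adjunction map $\iota_+E\rightarrow L$ is an isomorphism over $\C^n-\{0\}$. The module $E$ is nonzero because $H^0_\m(L)=0$. It is torsion-free, since a torsion submodule would give locally a submodule of $L$ of codimension greater than $r$. This is impossible because purity, which means $ext^s(ext^s(L))=0$ for $s\neq r$, is preserved by \'etale localization.

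\medskip\noindent$\bullet$ STEP 3: Consider the triangle $R\Gamma_\m(L)\rightarrow L\rightarrow R\Gamma(\C^n-\{0\},L)$ and take its derived tensor product with the left differential module $\C[\chi]$. By (1) and Step 2, the third term has cohomology $\HH^i(E)$. The middle term has no cohomology in positive degrees. The modules $H^i_\m(L)$ are direct sums of modules induced from $\C[\chi]/\m$, so they have no higher $Tor$ with $\C[\chi]$. Therefore:
\[ \HH^1(E)\simeq H^2_\m(L)\otimes_{\cD(\C^n)}\C[\chi] \]
The left side is nonzero by Corollary 5.5.
\QED

\pf[Proof of Theorem 1.3] The ring $\C(x)[d]$ is free over $K[d]$ on both sides. Extension of coefficients thus preserves embeddings, codimensions and perfect modules, and we may assume that $K=\C(x)$. Then $D$ is the localization of $A_n$ at $\C[x]-\{0\}$.

Let $L$ be a perfect $D$-module of codimension $r$ which contradicts (a) or (b). We claim that $ext^r_D(L,D)$ is the localization of a finitely generated $\p$-torsion right $A_n$-module $N$. In case (a), finitely many generators killed by a power of $\p$ span a $\p$-torsion $A_n$-module $L_0$ with localization $L$, and we take $N=ext^r(L_0)$. In case (b), put $M=D/D\p$. The condition $cd(L/M)>r$ gives $ext^r(L)\subseteq ext^r(M)$. The latter module is the localization of $ext^r(A_n/A_n\p)$, and we take for $N$ the inverse image of $ext^r(L)$.

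The module $N$ is a quotient of a finite sum of copies of $A_n/\p^lA_n$ for some $l$, so $cd(N)\geq r$. Its localization is perfect of codimension $r$. Hence $cd(N)=r$ and the localization of $ext^{r+1}(N)$ is zero. This contradicts Theorem 6.1, because the localization of $\C[x]$ is $K\neq0$.
\QED

\pf[Proof of Corollary 1.4] If $r\leq1$, the module $\C[\chi]/\p$ is itself perfect. If $r\geq n-2$, its normalization has dimension at most $2$, so it is Cohen--Macaulay and gives the required parametrization.

If $2\leq r\leq n-3$, take the threefold $Z\subset\C^{r+3}$ of Definition 2.3 and the prime ideal of $Z\times\C^{n-r-3}$. Let $L$ be a perfect module of codimension $r$ carried by this ideal. Then $\chi_{r+4},\dots,\chi_n$ is a regular sequence on $L$. The quotient by this sequence is a Cohen--Macaulay module with support $Z$, contrary to Theorem 1.3(a).
\QED

\pf[Proof of Theorem 1.5] Let $R'_{red}\simeq\widehat R$ and let $N$ be a nonzero finitely generated $R'$-module of depth $3$. The ring $R'$ is complete, and the coefficient field $\C$ lifts to it because we are in characteristic zero. Extend $z_1,z_2,z_3$ to a list $z_1,\dots,z_n$ of homogeneous generators of $R$ of positive degrees. After adding enough zeros to the list, counted as elements of degree one, the map $\C[\chi]\rightarrow R$ lifts to a surjection $\C[[\chi]]\rightarrow R'$. If $\mathfrak{q}$ is the kernel of $\C[\chi]\rightarrow R$, then $\mathfrak{q}^lN=0$ for some $l$.

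The quotient $P$ of $(\C^3-\{0\})\times\C^{n-3}$ by the weighted action of $\C^*$ is smooth. It contains $Y$ as a closed subvariety and has a line bundle $\cO(1)$ which restricts to $H$. Let $Y'\subset P$ be the thickening defined by $\mathfrak{q}^l$. Let $X$ be the base change of $Spec_{Y'}(\oplus_{j\geq0}\cO(j))$ from $\C[\chi]$ to $\C[[\chi]]$. It is projective over $Spec(\C[[\chi]]/\mathfrak{q}^l)$. The zero section $Y'$ is a Cartier divisor on it, with relatively ample ideal, and $X-Y'$ is the punctured spectrum.

Extend $N$ from $X-Y'$ to a coherent sheaf on $X$, and take the double dual with respect to the canonical sheaf. This does not change it on $X-Y'$, where it is Cohen--Macaulay. We get a sheaf $\cN$ satisfying Serre's condition $S_2$. Put $\cN_j=\cN(-jY')$. The only associated point of $\cG=\cN_0/\cN_1$ is the generic point of $Y$, so $H^0(\cG(j))=0$ for $j\ll0$. Moreover, $H^1(X-Y',\cN)=H^2_\m(N)=0$, and $H^2(X,\cN_a)=0$ for $a\gg0$ by Serre vanishing. As in Proposition 3.3, the sheaf $\cW=\cN_{-a}/\cN_a$ has $H^1(\cW)=0$ for $a\gg0$. Projecting it to $Y'$, we obtain an exact sequence of coherent sheaves on $P$ supported on $Y$:
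\[ 0\longrightarrow\cG(a)\longrightarrow\cW(1)\longrightarrow\cW\longrightarrow\cG(-a)\longrightarrow0 \]

For any such sheaf $\cV$, consider the induced module $\cV\otimes\cB_P$, where $\cB_P$ is defined from $(P,\cO(1))$ as in section 3. By Kashiwara's equivalence it is the direct image of a $\cB$-module $\Phi(\cV)$ on $Y$. The functor $\Phi$ is exact, commutes with twists and satisfies $\HH^i(\Phi(\cV))=H^i(P,\cV)$. It sends a coherent $\cO_Y$-module to the module that it induces, so its values are coherent.

Filter $\cG$ by the subsheaves killed by the successive powers of the ideal of $Y$. The quotients are torsion-free $\cO_Y$-modules, so $\Phi(\cG)$ is nonzero and torsion-free. Thus $\Phi(\cW)$ is a truncation of order $a$ over $\Phi(\cG)$ with $\HH^1=0$, for every $a\gg0$. This contradicts Theorem 5.4.
\QED

\sect{7) CONCLUSION}

For the prime systems constructed here, every relative parametrization with constant coefficients has frequencies that the system does not have. Rational coefficients do not allow the potentials to be killed by a power of $\p$ either. Five is the least number of independent variables for which this can happen.

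Our result for variable coefficients is limited to subfields of $\C(x)$ and to codimension $n-3$. We have not treated arbitrary differential fields. The proof also uses both the fibration of $Y$ and its map to an abelian surface, and we do not know whether the inequality $\sigma>H^2$ alone is sufficient.

\sect{8) BIBLIOGRAPHY}

\noindent
[1] C. ANGHEL: Polarized Varieties without Arithmetically Cohen--Macaulay Bundles and Section Rings without Graded Maximal Cohen--Macaulay Modules in Characteristic Zero, arXiv:2609.15589, 2026.\\
{[2]} C. ANGHEL, F. CHINDEA: Nonexistence of Weakly Lim Cohen--Macaulay Sequences, arXiv:2612.22899, 2026.\\
{[3]} M.F. ATIYAH: The Signature of Fibre-Bundles, in: Global Analysis (Papers in Honor of K. Kodaira), University of Tokyo Press, 1969, 73-84.\\
{[4]} J.-E. BJ\"ORK: Analytic D-Modules and Applications, Kluwer, 1993.\\
{[5]} L. CHEN: A Local Cohomology Obstruction to Small Cohen--Macaulay Modules, arXiv:2609.24142, 2026.\\
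{[6]} R. HOTTA, K. TAKEUCHI, T. TANISAKI: D-Modules, Perverse Sheaves, and Representation Theory, Birkh\"auser, 2008.\\
{[7]} D. HUYBRECHTS, M. LEHN: The Geometry of Moduli Spaces of Sheaves, second edition, Cambridge University Press, 2010.\\
{[8]} M. KASHIWARA: Algebraic Study of Systems of Partial Differential Equations, M\'em. Soc. Math. France, 63, 1995.\\
{[9]} K. KODAIRA: A Certain Type of Irregular Algebraic Surfaces, J. Analyse Math., 19, 1967, 207-215.\\
{[10]} A. LANGER: Semistable Sheaves in Positive Characteristic, Ann. of Math., 159, 2004, 251-276.\\
{[11]} S.G. LANGTON: Valuative Criteria for Families of Vector Bundles on Algebraic Varieties, Ann. of Math., 101, 1975, 88-110.\\
{[12]} F.S. MACAULAY: The Algebraic Theory of Modular Systems, Cambridge University Press, 1916.\\
{[13]} OPENAI: A Complete Local Domain without a Small Cohen--Macaulay Module, Preprint, 2026, github.com/openai/math.\\
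{[14]} A. POLISHCHUK, M. ROTHSTEIN: Fourier Transform for D-Algebras, I, Duke Math. J., 109, 2001, 123-146.\\
{[15]} J.-F. POMMARET: Relative Parametrization of Linear Multidimensional Systems, arXiv:1212.4590, 2012.\\
{[16]} C. SIMPSON: Iterated Destabilizing Modifications for Vector Bundles with Connection, Contemp. Math., 522, 2010, 183-206.\\
{[17]} A.K. SINGH, U. WALTHER: On the Arithmetic Rank of Certain Segre Products, Contemp. Math., 390, 2005, 147-155.

\end{document}
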